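# Heterogeneity Can Remove the Cost of Heavy Tails in Semiparametric Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression errors have only $m<2$ moments, a conditional mean or expectile cannot in general be estimated faster than $n^{-(1-1/m)}$. This barrier concerns a model for one expectile level. We study the partially linear additive expectile model imposed at all levels. We first characterize expectile functions and show that they form a convex cone, so the model contains much more than location-scale families.

Suppose that one continuous linear covariate changes the shape of the error law, in the sense that the ratio of its two centered expectile curves stays away from the linear fractional functions of the level. Assume bounded error densities, a nondegenerate sub-Gaussian design, sparsity $q=o(n/\log p)$ and smoothness $r\ge1$. Then, for every $m>1$, the conditional mean and any fixed expectile can be estimated at the Gaussian minimax rate $\sqrt{q\log p/n}+n^{-r/(2r+1)}$.

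For a single uniform covariate the shape condition is exact. Near continuous laws that satisfy it, root-$n$ estimation needs only a first moment. Near those that violate it, the rate is $n^{-(1-1/m)}$. In the same one-covariate model, with bounded densities and no shape condition, a mean effect of order $n^{-1/4}$ is detectable for every $m>1$. This order is sharp for $m<4/3$.

## 1 Introduction

High-dimensional data from genetics and finance are often heterogeneous and heavy-tailed. These features are usually treated as two obstacles. This article shows that the first can remove the second.

Expectile regression (Newey and Powell, 1987) describes heterogeneity through the loss
$$\phi_\alpha(t)=|\alpha-\mathbb I(t<0)|\,t^2,\qquad 0<\alpha<1 .$$
The level $\alpha=1/2$ gives the mean. Gu and Zou (2016) developed the sparse linear theory. Zhao, Yan and Zhang (2019) studied the partially linear additive model, following the quantile analysis of Sherwood and Wang (2016). Assuming $2k\ge2$ error moments, they proved an oracle property for dimensions up to a power of $n$ that grows with $k$. They fit the model at several levels in order to learn about the whole conditional distribution, but their theory treats one level at a time.

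At one level, the price of heavy tails is well understood. With finite variance, a robustified loss gives Gaussian-type guarantees (Man, Tan, Wang and Zhou, 2024). With infinite variance, sample expectiles can have stable limits (Holzmann and Klar, 2016). Under $m<2$ moments the optimal rate for a mean is $n^{-(1-1/m)}$ (Devroye, Lerasle, Lugosi and Oliveira, 2016), and Sun, Zhou and Fan (2020) established the same phase transition in regression. Under a first moment alone, no uniform rate exists (Bahadur and Savage, 1956). These lower bounds move a tiny mass far into the tail. This changes the target and leaves almost every sample unchanged.

We ask what happens when the regression model holds at every level. Such a contamination changes all expectiles, and in general it destroys their linearity in the covariates. Restoring linearity then forces a change in the center of the distribution, where the data can detect it. Our results make this precise.

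1. Theorem 2.1 characterizes expectile functions and shows that they can be added.
2. Theorem 3.1 gives the Gaussian minimax rate in the sparse partially linear additive model under any moment of order $m>1$. It requires regularity conditions and one continuous covariate that changes the shape of the error law.
3. Theorem 3.2 shows, for one covariate and locally around continuous laws, that the shape condition is necessary and sufficient for root-$n$ estimation.
4. Theorem 3.3 finds the detection boundary for one covariate with bounded densities and no shape condition. It has an elbow at $m=4/3$.

Several ingredients are classical. Newey and Powell (1987) recovered a distribution from its expectile function and the derivative of that function. Bellini, Klar and Müller (2018) related expectiles to stop-loss transforms, and Cascos and Tarsia (2026) studied a different convexity property of expectile curves. Schnabel and Eilers (2013) obtained coherent curves by imposing a location-scale form. Our estimating equation cancels tails in a way that resembles the identification of range value at risk by Fissler and Ziegel (2021). The algorithm uses relaxed hard thresholding (Jain, Tewari and Kar, 2014). To our knowledge, the effect of linearity across levels on heavy-tailed rates has not been studied.

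Our model is more restrictive than a single-level model, so there is no conflict with the lower bounds above. The gain depends on correct specification across levels.

Section 2 presents the model and the estimator, Section 3 the asymptotic theory, and Section 4 some examples. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Expectile functions

We index levels by $\tau=2\alpha-1\in(-1,1)$, so that $\phi_\alpha'(t)=\psi_\tau(t):=t+\tau|t|$. Let $Y\sim F$ be nondegenerate with finite mean $\mu$, and put $\Phi(t)=\mathbb E|Y-t|$. The expectile $e(\tau)$ is the unique root of $\mathbb E\psi_\tau(Y-e)=0$. Equivalently,
$$e(\tau)=\mu+\tau\rho(\tau),\qquad \rho(\tau)=\Phi(e(\tau)).\tag{2.1}$$
We call $\rho$ the *spread function* of $F$.

**Theorem 2.1.** *A function $\rho:(-1,1)\to(0,\infty)$ is a spread function if and only if*
$$1/\rho\ \text{ is concave},\qquad (1-|\tau|)\rho(\tau)\to0\ \text{ as }|\tau|\to1 .$$
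*The pair $(\mu,\rho)$ determines $F$. Every nonnegative linear combination of expectile functions is an expectile function.*

Thus any two nondegenerate integrable laws $F_0,F_1$ are joined by a unique family $F_u$, $0\le u\le1$, with
$$e_u(\tau)=(1-u)e_0(\tau)+ue_1(\tau)\quad\text{for all }\tau.\tag{2.2}$$
The mean $\mu_u$ and the spread function $\rho_u$ are then also affine in $u$.

**Definition 2.1.** The pair $(F_0,F_1)$ is *projective* if $\rho_1/\rho_0$ is a linear fractional function of $\tau$, constants included.

For $\tau\ne0$ this ratio equals $\{e_1(\tau)-\mu_1\}/\{e_0(\tau)-\mu_0\}$. Put $\mathbf r=(\rho_0,\tau\rho_0,\rho_1,\tau\rho_1)'$ and define
$$H(F_0,F_1)=\lambda_{\min}\Big(\int_{-1}^1(1-\tau^2)^2\,\mathbf r(\tau)\mathbf r(\tau)'\,d\tau\Big).$$
Then $H=0$ exactly for projective pairs.

### 2.2 Partially linear additive expectile regression at all levels

We observe $n$ independent copies of $(Y,x,z)$, where $x\in\mathbb R^p$, $z\in[0,1]^d$ and $d$ is fixed. The conditional expectiles satisfy
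$$e(\tau\mid x,z)=x'\beta(\tau)+g_\tau(z),\qquad g_\tau(z)=\sum_{j=1}^d g_{\tau j}(z_j),\qquad -1<\tau<1.\tag{2.3}$$
The intercept is part of $g_\tau$. The support of $\beta(\tau)$ may vary with $\tau$.

Write $u=x_1\in[0,1]$, and let $v$ collect all other covariates. We assume (2.3) for every $u\in[0,1]$. For fixed $v$, the conditional laws $F_{u,v}$ then form a family of type (2.2).

Let $\mathcal T$ be a finite set of levels. Let $Q$ be the orthogonal projection of $\mathbb R^{\mathcal T}$ whose kernel is spanned by $\mathbf 1$ and $(\tau)_{\tau\in\mathcal T}$. For $\mathbf a\in\mathbb R^{\mathcal T}$ define
$$\Psi(y;\mathbf a)=Q\big(\psi_\tau(y-a_\tau)\big)_{\tau\in\mathcal T}.$$
For each real $t$, the vector $(\psi_\tau(y-t))_\tau$ lies in the kernel of $Q$. Since $\psi_\tau$ is 2-Lipschitz,
$$\sup_y|\Psi(y;\mathbf a)|\le2|\mathbf a-t\mathbf 1|.\tag{2.4}$$
At the vector $\mathbf e$ of true conditional expectiles, $\Psi$ has conditional mean zero. It is therefore an unbiased estimating function that is bounded in the response.

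For any $\Delta\in\mathbb R^{\mathcal T}$,
$$\mathbb E\{\Psi(Y;\mathbf e+\Delta)\mid x,z\}=-Q(\bar w_\tau\Delta_\tau)_\tau,\qquad 
\bar w_\tau=1-\tau\int_0^1\{2F_{u,v}(e_\tau+t\Delta_\tau)-1\}\,dt.\tag{2.5}$$
The main question is whether this equation identifies the coefficients.

### 2.3 Algorithm

Let $\Pi(z)$ be a basis of the additive splines of degree $\lceil r\rceil$ with $k_n\asymp n^{1/(2r+1)}$ uniform knots per coordinate. We take it orthonormal for Lebesgue measure. Put $V=(x',\Pi(z)')'$ and $D=q\log p+k_n$, where $q$ and $r$ are the sparsity and smoothness in Condition 3.3. A parameter $\theta=(\theta_\tau)_\tau$ gives fitted values $\mathbf e_\theta=(V'\theta_\tau)_\tau$.

The map $\mathcal P$ keeps the $s=\lceil C_sq\rceil$ linear coefficients of largest modulus, pooled over levels, and sets the others to zero. It also projects each spline block onto the convex set of splines with Lipschitz constant at most $C_0$.

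A *descent* with score $\varphi$ consists of $N=\lceil C_N\log(n/D)\rceil$ steps
$$\theta^{t}=\mathcal P\Big(\theta^{t-1}+\frac{\gamma}{n_t}\sum_{i\in B_t}\varphi_i(\theta^{t-1})\otimes V_i\Big).$$
The batches $B_t$ are disjoint and have sizes $n_t=\lfloor n/\{4(N-t+1)^2\}\rfloor$. They use less than half of the sample.

**Algorithm 1.** Take a set $\mathcal T$ containing $0$ and the level of interest.

1. *Pilot.* On the first half of the sample, clip the response to $\tilde Y\in[-T,T]$. Run a descent from zero with score $\{\psi_\tau(\tilde Y-V'\theta_\tau)\}_\tau$ at the levels $\mathcal T\cup(\mathcal T+\eta)$. Call the fitted functions $\tilde e_\tau$.
2. *Weights.* For $\tau\in\mathcal T$, set
$$\hat w_\tau=\frac{\eta\,(\tilde e_\tau-\tilde e_0)}{\tau\,(\tilde e_{\tau+\eta}-\tilde e_\tau)},$$
clipped to $[0,2]$. Use the value 1 when the denominator vanishes.
3. *Correction.* On the second half, run a descent from the pilot at the levels $\mathcal T$, with score $\operatorname{diag}(\hat w)\Psi(Y;\mathbf e_\theta)$. Return the resulting $\hat\beta(\tau)$ and $\hat g_\tau$.

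The clipping level $T$ does not grow with $n$. Step 3 removes the bias that clipping introduces.

## 3 Asymptotic theory

### 3.1 Gaussian rates under infinite variance

Let $\mathcal F(m,M)$ be the set of laws whose density and $m$th absolute moment are at most $M$.

**Condition 3.1.** For some $m>1$ and every $v$, the centered versions of $F_{0,v}$ and $F_{1,v}$ belong to $\mathcal F(m,M)$.

**Condition 3.2.** The density of $z$ lies in $[1/M,M]$. We have $\operatorname{Cov}(x\mid z)\succeq I/M$, and $\mathbb E[\exp\{(b'x)^2/M^2\}\mid z]\le2$ for every unit vector $b$. The conditional density of $u$ given $v$ is at least $1/M$ on $[0,1]$.

**Condition 3.3.** Each $\beta(\tau)$ has at most $q$ nonzero entries. For some $r\ge1$, the Euclidean norm of $\beta(\tau)$ and the Hölder-$r$ norms of the $g_{\tau j}$ are at most $M/(1-|\tau|)$. Also $q\ge1$, $p\ge2$ and $q\log p=o(n)$.

**Condition 3.4 (shape heterogeneity).** $H(F_{0,v},F_{1,v})\ge h>0$ for every $v$.

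No symmetry or parametric form of the tails is assumed. Condition 3.4 concerns the effect of just one covariate.

**Theorem 3.1.** *Assume model (2.3) and Conditions 3.1–3.4, and fix a level $\tau$. There are a finite set $\mathcal T$ and tuning constants, depending only on $(m,M,h,r,d,\tau)$, for which Algorithm 1 satisfies*
$$|\hat\beta(\tau)-\beta(\tau)|+\|\hat g_\tau-g_\tau\|_{L_2}=O_p(\delta_n),\qquad 
\delta_n=\sqrt{\frac{q\log p}{n}}+n^{-r/(2r+1)},$$
*uniformly over the class. If $d\ge1$, $q\ge2$, $p\ge q^2$, $M$ is large enough and $h$ is small enough, no estimator has a faster uniform rate.*

Neither the rate nor the permitted dimension depends on $m$. Thresholding $\hat\beta(\tau)$ at $\lambda$ recovers the active set with probability tending to one, provided that $\delta_n=o(\lambda)$ and the nonzero coefficients exceed $2\lambda$ in modulus. The set $\mathcal T$ and the constants come from a compactness argument and are not explicit.

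### 3.2 The shape condition is exact

For the rest of this section there is one covariate. Thus $u$ is uniform on $[0,1]$, and $Y\mid u\sim F_u$ as in (2.2). Let $\mathcal N_\delta$ be the set of pairs with $\max_iW_1(F_i,F_i^*)\le\delta$, where $W_1$ is the Wasserstein distance. Its members may have atoms.

**Theorem 3.2.** *Let $F_0^*$ and $F_1^*$ be continuous integrable laws.*

*(i) Suppose the pair is not projective. There are $\delta,C>0$ and an estimator, all depending on this pair, such that for all $n\ge1$ and $t>0$,*
$$\sup_{\mathcal N_\delta}\ \mathbb P\Big(\sup_u|\hat\mu_u-\mu_u|>C\sqrt{(1+t)/n}\Big)\le e^{-t}.$$

*(ii) Suppose the pair is projective. For every $\delta>0$ and $m\in(1,2)$ there is $M<\infty$ such that*
$$\inf_{\hat\mu}\ \sup_{\mathcal N_\delta\cap\{\mathbb E|Y|^m\le M\}}\mathbb E\sup_u|\hat\mu_u-\mu_u|\ \asymp\ n^{-(1-1/m)}.$$

The class in part (i) is not even uniformly integrable. Moreover, the estimator in part (i) uses the responses only after they are clipped to a fixed interval.

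### 3.3 Detection without a shape condition

Linearity across levels helps with testing even when Condition 3.4 is dropped. For $F_0,F_1\in\mathcal F(m,M)$, consider
$$\mathrm H_0:F_0=F_1\qquad\text{against}\qquad \mathrm H_1:|\mu_1-\mu_0|\ge\varepsilon_n.$$

**Theorem 3.3.** *Let $1<m<2$ and $M\ge2$.*

*(i) If $\varepsilon_n/\min\{n^{-1/4},n^{-(1-1/m)}\}\to\infty$, there are tests whose maximal error probabilities tend to zero.*

*(ii) Suppose either that $m<4/3$ and $\varepsilon_n=o(n^{-1/4})$, or that $m\ge4/3$ and $\varepsilon_n=n^{-a}$ with $a>1-1/m$. Then the minimax sum of the two error probabilities tends to one.*

The detection exponent is therefore $\max\{1/4,\,1-1/m\}$. It does not tend to zero as $m\downarrow1$.

## 4 Examples

*Location-scale errors.* Here $\rho_1/\rho_0$ is constant, so the pair is projective. The heteroscedasticity simulated by Zhao, Yan and Zhang (2019) is of location-scale type.

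*Pareto errors.* Take Pareto laws with indices $1<\nu_0<\nu_1$. The identity $(1-\tau)\rho=2\mathbb E(Y-e)_+$ gives $\rho_i(\tau)\asymp(1-\tau)^{-1/\nu_i}$ as $\tau\uparrow1$. The ratio vanishes at a fractional order, so the pair is not projective. Theorems 3.1 and 3.2(i) cover these skewed errors even when both indices are close to one.

*Symmetric errors.* For two symmetric laws the ratio is even in $\tau$, and an even linear fractional function is constant. Such a pair is projective only if its laws differ by location and scale.

*A projective change of shape.* Let $\rho_0=(1-\tau^2)^{-1/2}$ and $\rho_1=(1+b\tau)\rho_0$, with $0<|b|\le1/5$. Both satisfy Theorem 2.1. Hence leaving the location-scale family is not by itself sufficient for root-$n$ estimation.

## 5 Appendix

### 5.1 Notation

The constants $c,C>0$ do not depend on $n$ and may change between lines. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(\mathbb P)$ norm. A dot denotes a derivative in $\tau$.

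We use two standard facts. First, the expectile function increases from the lower to the upper endpoint of the support. Second, a convex function $\Phi\ge|\cdot|$ with $\Phi(t)-|t|\to0$ at infinity equals $\mathbb E|Y-t|$ for the centered law $F=(1+\Phi'_+)/2$; see Chacon (1977).

### 5.2 Expectile functions and identification

**Proof of Theorem 2.1.** We may take $\mu=0$.

Let $\rho$ be a spread function and fix $\tau_0$. Take a supporting line $a+bt$ of $\Phi$ at $e(\tau_0)$. Then $|b|\le1$ and $a=\rho(\tau_0)(1-b\tau_0)>0$. By (2.1), $\rho(\tau)\ge a+b\tau\rho(\tau)$ for all $\tau$. This says that
$$1/\rho(\tau)\le(1-b\tau)/a,\tag{5.1}$$
with equality at $\tau_0$. Hence $1/\rho$ is concave.

Next,
$$(1-\tau)\rho(\tau)=2\mathbb E\{Y-e(\tau)\}_+.\tag{5.2}$$
If $e(\tau)\to\infty$ as $\tau\uparrow1$, the right side tends to zero. Otherwise $\rho$ stays bounded and the left side tends to zero. The other endpoint is symmetric.

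Conversely, let $\rho$ have the stated properties. Every supporting line of $1/\rho$ is positive on $(-1,1)$. It therefore has the form $(1-b\tau)/a$ with $|b|\le1$ and $0<a\le\rho(0)$. Define $\Phi(t)$ as the supremum of $|t|$ and all the corresponding functions $a+bt$.

This function is convex and 1-Lipschitz. By (5.1), $\Phi(\tau\rho(\tau))=\rho(\tau)$. The nonnegative function $\Phi(t)-t$ is nonincreasing and takes the values $(1-\tau)\rho(\tau)$, so it tends to zero at $+\infty$. The same argument applies to $\Phi(t)+t$ at $-\infty$. Hence $\Phi$ comes from a centered law, and that law has spread function $\rho$.

Equation (2.1) determines the endpoints of the support and $\Phi$ between them, so it determines $F$. Finally, the map $(a,b)\mapsto ab/(a+b)$ is concave and increasing in each argument on $(0,\infty)^2$. Thus $1/(\rho_1+\rho_2)$ is concave whenever $1/\rho_1$ and $1/\rho_2$ are. The boundary condition is also preserved by sums, and both conditions are preserved by positive scaling. ∎

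**Lemma 5.1.**

*(a) We have $(1-|\tau|)\rho(\tau)\le\rho(0)$ and $|e_F(\tau)-e_G(\tau)|\le2W_1(F,G)/(1-|\tau|)$.*

*(b) If $F$ is continuous, then $\rho$ is $C^1$. If $\rho$ is $C^1$, then $F$ is continuous at every expectile and*
$$2F(e)-1=\dot\rho/\dot e,\qquad w(\tau):=1-\tau\{2F(e)-1\}=\rho/\dot e.\tag{5.3}$$

*(c) If the means and spread functions of $F^{(j)}$ converge pointwise to those of $F$, then $W_1(F^{(j)},F)\to0$.*

*(d) Fix $\tau_0<1$. The following bounds hold uniformly over $F_0,F_1\in\mathcal F(m,M)$, $u\in[0,1]$ and $|\tau|\le\tau_0$. The functions $\rho_u$ and $\dot e_u$ lie in $[c,C]$, and $\dot\rho_u,\dot e_u$ are Lipschitz in $\tau$. The law $F_u$ has a density bounded by $C$ on $[e_u(-\tau_0),e_u(\tau_0)]$.*

*Moreover, $\rho_u$ and $\dot e_u$ depend continuously on $(F_0,F_1)$, and the laws $F_u$ are uniformly integrable.*

**Proof.** Part (a) follows from (2.1), since $\Phi$ is 1-Lipschitz and $|\Phi_F-\Phi_G|\le W_1(F,G)$.

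The first claim of (b) follows from the implicit function theorem. For the second, $|\dot\rho|\le\dot e=\rho+\tau\dot\rho$ gives $\dot e\ge\rho/2>0$. Now differentiate $\Phi=\rho\circ e^{-1}$.

For (c), equation (2.1) and the Lipschitz property give $\Phi^{(j)}\to\Phi$ between the endpoints of the support of $F$. The function $\Phi^{(j)}(t)-|t-\mu^{(j)}|$ is nonnegative and decreases away from the mean. The convergence therefore extends to all $t$. It implies weak convergence and convergence of first absolute moments, and hence convergence in $W_1$.

For (d), consider first $u=0,1$. The density bound gives $\rho\ge1/(4M)$. Since $1-|\tau|\le w\le2$, the bounds and the Lipschitz claims follow from (a) and (5.3). So does continuity in the law, because $W_1$ convergence within $\mathcal F(m,M)$ implies uniform convergence of distribution functions.

These properties pass to the convex combinations (2.2), and (5.3) then gives the density bound. Finally, $\mathcal F(m,M)$ is $W_1$-compact. By (c), the set of all $F_u$ is compact too, and so it is uniformly integrable. ∎

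The next lemma is the central step.

**Lemma 5.2.** *Let $(F_0,F_1)$ be a non-projective pair of continuous integrable laws. There are a finite set $\mathcal T$ and $\kappa>0$ such that*
$$\int_0^1\big|Q\big(w_u(\tau)\Delta_\tau(u)\big)_{\tau\in\mathcal T}\big|^2du\ \ge\ \kappa\int_0^1|\Delta(u)|^2du\tag{5.4}$$
*for all affine functions $\Delta_\tau$. The set may be required to contain any finite list of levels. One choice of $(\mathcal T,\kappa)$ works for all pairs in $\mathcal F(m,M)^2$ with $H\ge h$.*

**Proof.** The left side of (5.4) vanishes exactly when $w_u(\tau)\Delta_\tau(u)=a(u)+\tau b(u)$ on $\mathcal T$ for some functions $a,b$. Divide by $1-u$ and put $t=u/(1-u)$. By (5.3), after renaming $a,b,\Delta_\tau$, the equation becomes
$$\frac{\rho_0(\tau)+t\rho_1(\tau)}{\dot e_0(\tau)+t\dot e_1(\tau)}\,\Delta_\tau(t)=a(t)+\tau b(t),\qquad t>0.\tag{5.5}$$
Each $\Delta_\tau$ is now a polynomial in $t$ of degree at most one.

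Two levels determine $(a,b)$, so the possible pairs $(a,b)$ form a vector space of dimension at most four. These spaces decrease along the dyadic grids of levels. Suppose none of them is zero. Then a single pair $(a,b)\ne0$ satisfies (5.5) at all dyadic levels, and by continuity at all levels. We show that $(F_0,F_1)$ must then be projective.

Put $S=\rho_1/\rho_0$. If $\dot e_1/\dot e_0$ were constant, integration would make $S$ constant. So this continuous ratio takes at least four distinct values.

The left side of (5.5) is a rational function whose only possible pole is $-\dot e_0/\dot e_1$. Choose four levels at which these points differ. Solve for $(a,b)$ from the first two levels, and again from the last two. The two solutions have no common pole, so $a$ and $b$ have no poles. They grow at most linearly, and therefore $a=a_0+a_1t$ and $b=b_0+b_1t$.

Since $\dot e_i=\rho_i+\tau\dot\rho_i$, we have
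$$\dot e_1\rho_0-\dot e_0\rho_1=\tau\rho_0^2\dot S .$$
When $\tau\dot S\ne0$, the zero $t=-1/S$ of the numerator in (5.5) is thus not a zero of the denominator. Evaluating the rational identity there gives
$$(a_0+\tau b_0)S(\tau)=a_1+\tau b_1 .$$

By continuity, this holds on every component $I$ of the nonempty open set $\{\dot S\ne0\}$. We have $(a_0,b_0)\ne0$, since otherwise $(a,b)=0$. So $S$ is a nonconstant linear fractional function on $I$. The derivative of such a function is bounded away from zero on bounded sets. As $\dot S$ is continuous, $I$ has no endpoint inside $(-1,1)$. The pair is therefore projective, which is a contradiction.

The quadratic form in (5.4) is thus positive definite for some finite $\mathcal T$. It remains so when levels are added, because the original levels already force $a=b=0$.

For the uniform claim, $H$ is continuous by Lemma 5.1(a) and dominated convergence. The pairs in $\mathcal F(m,M)^2$ with $H\ge h$ hence form a compact set. For fixed $\mathcal T$, the form depends continuously on the pair by Lemma 5.1(d). Take a finite subcover of the sets on which it is positive definite, unite their levels, and minimize the smallest eigenvalue over the compact set. ∎

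### 5.3 Proof of Theorem 3.1

Condition 3.2 implies that the eigenvalues of $\mathbb EVV'$ lie in $[c,C]$. Indeed, $\|x'b+g\|\ge c|b|$ and $\|g\|\le\|x'b+g\|+C|b|$, while the upper bound is immediate. Conditional Cauchy–Schwarz also gives, for any event $\mathcal B$,
$$\mathbb E\{\mathbb I_{\mathcal B}(V'\theta)^2\}\le C|\theta|^2\sup_z\mathbb P(\mathcal B\mid z)^{1/2}.\tag{5.6}$$

Take $\mathcal T$ and $\kappa$ from Lemma 5.2. We keep $\eta$ below half the distance from $\mathcal T$ to 1, so all levels used lie in a fixed compact interval. At these levels, spline quasi-interpolants of $g_\tau$ have uniform error $O(k_n^{-r})$ and bounded Lipschitz constants (Schumaker, 2007). Let $C_0$ bound those constants.

Let $\theta^*$ consist of the true linear coefficients and these splines. Call $\theta$ *feasible* if its spline blocks are $C_0$-Lipschitz. For Lipschitz functions, a bounded $L_2$ norm implies a bounded supremum, and a small $L_2$ norm implies a small supremum.

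**Lemma 5.3.** *Suppose the following hold for every feasible $\theta$ with $|\theta-\theta^*|\le R$, where $\Delta=\mathbf e_\theta-\mathbf e_{\theta^*}$.*

*(a) Given $z$, the score $\varphi(\theta)$ has uniformly bounded sub-Gaussian norm.*

*(b) $\mathbb E\{\varphi(\theta)\mid x,z\}=-A_\theta(\mathbf e_\theta-\mathbf e^\dagger)$, where the matrix $A_\theta(x,z)$ has operator norm at most 4 and $\|\mathbf e^\dagger-\mathbf e_{\theta^*}\|\le b$.*

*(c) $\mathbb E(\Delta'A_\theta\Delta)\ge\kappa_1\|\Delta\|^2$.*

*Then there are $\gamma,C_s,C_N,C_1$, independent of $R$, $b$ and the bound in (a), with the following property. If $\theta^0$ is feasible, $|\theta^0-\theta^*|\le R$ and $C_1b\le R/2$, then*
$$|\theta^N-\theta^*|\le C_1b+O_p(\sqrt{D/n}).$$

**Proof.** Put $G(\theta)=\mathbb E\{\varphi(\theta)\otimes V\}$ and $G_0=-\mathbb E\{(A_\theta\Delta)\otimes V\}$. The eigenvalue bounds give
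$$|G-G_0|\le Cb,\qquad |G_0|\le C|\theta-\theta^*|,\qquad (\theta-\theta^*)'G_0\le-c|\theta-\theta^*|^2 .$$
For small $\gamma$ there is therefore $c_1\in(0,1/2)$ such that
$$|\theta+\gamma G(\theta)-\theta^*|\le(1-2c_1)|\theta-\theta^*|+Cb .$$

Let $q'\le2|\mathcal T|q$ be the pooled sparsity of $\theta^*$. For an input $y$ of $\mathcal P$, let $U$ contain the kept coordinates, the true support and the spline coordinates. Every discarded entry of $y$ is no larger in modulus than the kept entries. If any entry is discarded, at least $s-q'$ kept entries lie outside the true support. Convex projection is nonexpansive, so
$$|\mathcal Py-\theta^*|\le\Big(1+\sqrt{q'/(s-q')}\Big)\,|(y-\theta^*)_U| .$$
Choose $C_s$ to make this factor at most $1+c_1$.

As long as the iterates remain in the ball, $a_t=|\theta^t-\theta^*|$ then satisfies
$$a_t\le(1-c_1)a_{t-1}+Cb+C\xi_t.\tag{5.7}$$
Here $\xi_t$ is $\sqrt{2s}$ times the largest sampling error of the batch average over the linear coordinates, plus the Euclidean sampling error over the spline coordinates. Set $\xi_t=0$ after the first exit from the ball.

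The batch is independent of $\theta^{t-1}$. The linear summands are sub-exponential by (a), and $\mathbb E(|\varphi|^2|\Pi|^2)\le Ck_n$. Also $\min_tn_t/D\to\infty$. Bernstein's inequality and a union bound give $\mathbb E\xi_t^2\le CD/n_t$. Hence
$$\sum_t\mathbb E\xi_t^2\le CN^3D/n\to0 .$$
With $C_1=C/c_1$, it follows from (5.7) that no exit occurs, with probability tending to one.

Now iterate (5.7). If $C_N\ge1/c_1$, the initial error contributes at most $RD/n$. The noise contributes a term whose expectation is at most
$$C\sqrt{D/n}\,\sum_{j\ge0}(j+1)(1-c_1)^j\le C\sqrt{D/n}.\qquad ∎$$

**Upper bound.** We choose $\eta$, then $R$, then $T$.

Given $\eta$, there is $R>0$ such that, for large $n$, every feasible $\theta$ within distance $R$ of $\theta^*$ satisfies
$$\sup_z\mathbb P(|\mathbf e_\theta-\mathbf e|>\eta^2\mid z)\le\eta^2.\tag{5.8}$$
This follows from the Lipschitz constraint for the spline part and Chebyshev's inequality for the linear part.

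*The pilot.* Let $\mathbf e^\dagger$ be the conditional expectiles of $\tilde Y$. By Lemma 5.1(a) and (d),
$$|\mathbf e^\dagger-\mathbf e|\le C\,\mathbb E\{(|Y|-T)_+\mid x,z\}\le o_T(1)+C\{|\mu(x,z)|-T/2\}_+ .$$
The conditional mean is sub-Gaussian, so the right side tends to zero in $L_2$ as $T\to\infty$, uniformly over the class.

For the pilot score, $A_\theta$ is diagonal with entries in $[1-|\tau|,2]$. The score is bounded by $C(T+|\mathbf e_\theta|)$. Lemma 5.3 therefore applies on a ball of constant radius that contains zero. For a large fixed $T$, the pilot lies within distance $R$ of $\theta^*$ with probability tending to one. We condition on such a pilot.

*The correction.* By (2.5), condition (b) of Lemma 5.3 holds with $\mathbf e^\dagger=\mathbf e$, $b=Ck_n^{-r}$ and
$$A_\theta=\operatorname{diag}(\hat w)\,Q\,\operatorname{diag}(\bar w).$$
Apply (2.4) with $t=\mu(x,z)$. It bounds the score by $C+4|\mathbf e_\theta-\mathbf e|$, which gives (a).

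To verify (c), let $\mathcal B$ be the event that the pilot or $\mathbf e_\theta$ has error above $\eta^2$. By (5.8), $\mathbb P(\mathcal B\mid z)\le2\eta^2$. Outside $\mathcal B$, Lemma 5.1(d) gives
$$\frac{\tilde e_\tau-\tilde e_0}{\tau}=\rho(\tau)+O(\eta^2),\qquad \frac{\tilde e_{\tau+\eta}-\tilde e_\tau}{\eta}=\dot e(\tau)+O(\eta)$$
for $\tau\ne0$. By (5.3) and the local density bound, $|\hat w-w|+|\bar w-w|\le C\eta$ there. At $\tau=0$ all three weights equal one.

For fixed $v$, the function $\Delta$ is affine in $u$. Hence (5.4), Condition 3.2 and (5.6) yield
$$\mathbb E(\Delta'A_\theta\Delta)\ge\mathbb E|Q(w_\tau\Delta_\tau)_\tau|^2-C\eta\|\Delta\|^2\ge(\kappa/M-C\eta)\|\Delta\|^2 .$$
For a small fixed $\eta$ this is (c). Lemma 5.3 now gives the error $O_p(k_n^{-r}+\sqrt{D/n})=O_p(\delta_n)$.

**Lower bound.** Let $F_0$ be standard normal. Put $\rho_u=\rho_0+u\chi$, where $\chi\ne0$ is smooth, compactly supported in $(-1,1)$ and small in $C^4$.

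The curve $(\tau\rho_u,\rho_u)$ is a small, smooth, compactly supported perturbation of the graph of $\Phi_0$. It therefore defines a centered law $F_u$ with a positive density $f_u$, and $(\log f_u)''$ is uniformly bounded. The ratio $\rho_1/\rho_0$ equals one on an interval but not everywhere, so $H(F_0,F_1)>0$.

Take independent uniform covariates, with $x_2,\dots,x_p$ centered. Consider the submodel $Y=x'b+g(z)+\epsilon$, where $\epsilon\mid x,z\sim F_u$, $b_1=0$ and $b$ is $(q-1)$-sparse. The Kullback–Leibler divergence between two members is at most $C$ times the squared $L_2$ distance between their means.

The usual Fano arguments for Gaussian errors use the error law only through this inequality. Sparse packings (Raskutti, Wainwright and Yu, 2011) give the lower bound $c\sqrt{q\log(p/q)/n}$. Hölder packings (Tsybakov, 2009, Chapter 2) give $cn^{-r/(2r+1)}$. Since $p\ge q^2$, the larger of the two is of order $\delta_n$. ∎

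### 5.4 Proof of Theorem 3.2

**Part (i).** Take $\mathcal T\ni0$ and $\kappa$ from Lemma 5.2 for the central pair, and let $w_u^*$ be its weights. Parametrize affine functions $\mathbf e_\theta(u)$ by their values at $u=0,1$. By Lemma 5.1(a), the true parameter $\theta_P$ of every model in $\mathcal N_\delta$ lies in a closed ball $\Theta$ of radius $C\delta$ about the central parameter.

Let $\hat\theta$ minimize $|G_n|$ over $\Theta$, where
$$G_n(\theta)=\frac1n\sum_{i=1}^n\big\{\operatorname{diag}(w^*_{u_i})\Psi(Y_i;\mathbf e_\theta(u_i))\big\}\otimes(1-u_i,u_i)' .$$
Put $G=\mathbb EG_n$.

As $\delta\to0$, the weights $\bar w$ in (2.5) converge to $w^*_u$ uniformly over $u$, $\Theta$ and $\mathcal N_\delta$. To see this, take any sequence with $\delta\to0$ and $u_j\to u$. By Lemma 5.1(c), the corresponding laws converge to $F_u^*$. By Lemma 5.1(b), this limit is continuous at its expectiles.

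For small $\delta$, equations (2.5) and (5.4) therefore give
$$-(\theta-\theta_P)'G(\theta)\ge c|\theta-\theta_P|^2\qquad(\theta\in\Theta).$$
Since $G(\theta_P)=0$, we obtain $|\hat\theta-\theta_P|\le C\sup_\Theta|G_n-G|$.

The summands are bounded by (2.4) and are Lipschitz in the finite-dimensional parameter. Dudley's entropy bound gives $\mathbb E\sup_\Theta|G_n-G|\le C/\sqrt n$. The bounded differences inequality completes the proof, with $\hat\mu_u$ the fitted value at level zero.

**Part (ii).** The affine function $\mu_u$ is a linear function of $\mathbb EY$ and $\mathbb E(uY)$. Sample averages and the inequality of von Bahr and Esseen (1965) give the upper bound.

For the lower bound, projectivity lets us write
$$\rho_u(\tau)=\frac{A_u+\tau B_u}{\zeta(\tau)}.$$
Here $A_u,B_u$ are affine in $u$, the numerator is positive, and $\zeta$ is positive and $C^1$. Put $k_i=1/\rho_i$ for $i=0,1$.

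*Step 1: a smooth projective approximation.* Replace $\rho_u(\tau)$ by $\rho_u(\vartheta\tau)$, with $\vartheta<1$ close to one. All these functions are now defined and positive on a neighborhood of $[-1,1]$.

Next multiply $\zeta$ by $1-\omega\cosh(L\tau)$, with $L$ large and then $\omega$ small. In the sense of distributions, the new $k_i''$ is at most
$$-\omega\{L^2k_i\cosh(L\tau)+2Lk_i'\sinh(L\tau)\}\le-c .$$

Finally mollify $\zeta$. Each inequality $k_i''\le-c$ bounds $\zeta''$ above by a continuous function of $(\tau,\zeta,\zeta')$. It therefore survives a fine mollification, with $c/2$ in place of $c$.

By Lemma 5.1(c), the resulting projective pair can be taken in $\mathcal N_{\delta/2}$. Its functions $k_0,k_1$ are smooth and strongly concave on $[-1,1]$. We keep the same notation for this pair.

*Step 2: two models with the same center.* Put $K=1+\max\zeta$, $T=n^{1/m}$ and $\varepsilon=c_0T/n$. For $|\sigma|\le\sigma_0:=1-K\varepsilon$, define
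$$\tau_\pm(\sigma)=\sigma\mp\varepsilon\zeta(\sigma),\qquad \mu_u^\pm=\mu_u\pm\varepsilon A_u,\qquad \rho^\pm_u(\tau_\pm(\sigma))=\rho_u(\sigma)\pm\varepsilon B_u .$$
Since $\zeta\rho_u=A_u+\sigma B_u$, the terms of first order in $\varepsilon$ cancel, and
$$e^\pm_u(\tau_\pm(\sigma))=\mu_u+\sigma\rho_u(\sigma)-\varepsilon^2\zeta(\sigma)B_u=:E_u(\sigma).\tag{5.9}$$
The right side is the same for both signs.

The last level $\tau^*=\tau_\pm(\sigma_0)$ satisfies $\varepsilon\le1-\tau^*\le2K\varepsilon$. On $[\tau^*,1)$, set $\rho_u^\pm(\tau)=\rho_u^\pm(\tau^*)/\ell(\tau)$, where $\ell$ is affine with $\ell(\tau^*)=1$ and $\ell(1)=1/T$. Extend to the left in the same way.

For $u=0,1$ and large $n$, the function $1/\rho^\pm_u$ is concave. Its central piece is a small $C^2$ perturbation of $k_u$. Its outer pieces are affine, with slopes of order $1/\varepsilon$ and the correct signs. Also $\rho_u^\pm$ is bounded and affine in $u$. By Theorem 2.1, we have defined two models of type (2.2). By Lemma 5.1(c), both lie in $\mathcal N_\delta$ for large $n$.

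*Step 3: total variation.* Let $I_u=[E_u(-\sigma_0),E_u(\sigma_0)]$. By (2.1) and (5.9), $\Phi_u^+-\Phi_u^-=2\varepsilon B_u$ on $I_u$. The two distribution functions thus agree in the interior of $I_u$.

Where $1/\rho$ is affine, $\Phi$ is affine by (2.1). Each law therefore has only one support point to the right of $I_u$, namely $\mu_u^\pm+T\rho_u^\pm(\tau^*)$. By (5.2), its mass is
$$\frac{1-\tau^*}{2(T-\tau^*)}\le\frac{Cc_0}{n}.$$
The left side is similar. Hence the $m$th moments are bounded, and $F_u^+$ and $F_u^-$ are within $Cc_0/n$ in total variation for every $u$.

For small $c_0$, the two laws of the sample are within $1/2$ in total variation. Their conditional means differ by $2\varepsilon A_u\asymp n^{-(1-1/m)}$. Le Cam's two-point bound finishes the proof. ∎

### 5.5 Proof of Theorem 3.3

Put $\bar F=\int_0^1F_u\,du$, and measure the dependence between $Y$ and $u$ by
$$\mathcal D=\sup_{t\in\mathbb R,\ 0\le s\le1}\Big|\int_0^s\{F_u(t)-\bar F(t)\}\,du\Big| .$$

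**Lemma 5.4.** *There is $c=c(m,M)>0$ such that $\mathcal D\ge c(\mu_1-\mu_0)^2$ for all $F_0,F_1\in\mathcal F(m,M)$.*

**Proof.** Write $a=\mu_1-\mu_0$ and $\beta=e_1-e_0$. Suppose that $\mathcal D/a^2\to0$ along a sequence. By compactness, we may assume that $F_0$ and $F_1$ converge in $W_1$. Since $\mathcal D\to0$, the response is independent of $u$ in the limit. By Lemma 5.1, all $F_u$ thus converge to one law $F\in\mathcal F(m,M)$. Let $f,e,\rho,w$ refer to this law.

Let $\bar\Phi$ correspond to $\bar F$, and put $b(u)=\Phi_u(0)-\bar\Phi(0)$. Then
$$\rho_u(\tau)=\bar\Phi(e_u(\tau))+b(u)+2\int_0^{e_u(\tau)}(F_u-\bar F)(t)\,dt.\tag{5.10}$$
Integrate the last term against a fixed polynomial in $u$. For each $t$, the relevant values of $u$ form an interval, because $e_u(\tau)$ is affine in $u$. Fubini's theorem and integration by parts show that the result is $O(\mathcal D)$, locally uniformly in $\tau$.

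*First order.* Use the polynomial $12(u-\frac12)$ in (5.10). Since $\beta=a+\tau(\rho_1-\rho_0)$, we obtain
$$\beta(\tau)\Big\{1-\tau\int_0^16u(1-u)\,\bar\Phi'(e_u(\tau))\,du\Big\}=a+\tau b_1+O(\mathcal D),$$
where $b_1$ does not depend on $\tau$. The expression in braces converges to $w(\tau)$.

Put $\varepsilon=|a|+|b_1|$. Then $\mathcal D=o(\varepsilon^2)$ and $\mathcal D=o(\varepsilon)$. Along a subsequence, locally uniformly in $\tau$,
$$\beta(\tau)/\varepsilon\to(a_*+\tau b_*)/w(\tau),\qquad |a_*|+|b_*|=1 .$$

*Second order.* Now use the polynomial $\{u^2(1-u)^2\}''$, which is orthogonal to affine functions. Apply Lemma 5.1(d) on a slightly larger interval of levels. It shows that $\bar F$ eventually has a bounded density $\bar f$ at all the points involved. Therefore
$$2\beta(\tau)^2\int_0^1u^2(1-u)^2\,\bar f(e_u(\tau))\,du=b_2+O(\mathcal D),$$
where $b_2$ does not depend on $\tau$.

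We have $\bar f(e_u(\tau))=\partial_\tau\bar F(e_u(\tau))/\dot e_u(\tau)$ almost everywhere. This function is locally bounded, and both $\bar F(e_u)$ and $\dot e_u$ converge locally uniformly. It thus converges weakly in $\tau$ to $f(e(\tau))$. Dividing by $\varepsilon^2$ and passing to a further subsequence shows that
$$f(e(\tau))\,(a_*+\tau b_*)^2/w(\tau)^2\ \text{ is almost everywhere constant.}$$

*Contradiction.* One of $a_*\pm b_*$ is nonzero. By reflection, assume $a_*+b_*\ne0$. Then $f(e(\tau))\le Cw(\tau)^2$ for almost all $\tau$ near one.

Center $F$ and put
$$\Gamma(t)=\Phi(t)-t\Phi'(t)=2\mathbb E\{Y\,\mathbb I(Y>t)\}.$$
At $t=e(\tau)$ we have $\Gamma=\rho w$ and $\rho\ge t$. Near the upper end of the support it follows that
$$-\Gamma'(t)=2tf(t)\le C\,\Gamma(t)^2/t,\qquad\text{so}\qquad 1/\Gamma(t)\le C\log(2+t).$$
If that endpoint is finite, then $\Gamma$ tends to zero there, because $F$ has no atom. If it is infinite, then $\Gamma(t)\le Ct^{1-m}$. Both cases contradict the last bound. ∎

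**Proof of part (i).** The statistic
$$\sup_{s,t}\Big|\frac1n\sum_{i=1}^n\{\mathbb I(u_i\le s)-s\}\,\mathbb I(Y_i\le t)\Big|$$
estimates $\mathcal D$ with uniform error $O_p(n^{-1/2})$, by the usual bound for empirical distribution functions. Under $\mathrm H_0$ we have $\mathcal D=0$. Lemma 5.4 therefore gives a consistent test when $n^{1/4}\varepsilon_n\to\infty$.

The sample average of $12(u-\frac12)Y$ estimates $\mu_1-\mu_0$. It has uniform error $O_p(n^{-(1-1/m)})$ once we know that $\mathbb P(|Y|>t)\le Ct^{-m}$; this follows by truncating at $n^{1/m}$ and applying Chebyshev's inequality. To get the tail bound, (5.2) and its mirror image give $\rho_i(\tau)\le C(1-|\tau|)^{-1/m}$ for $i=0,1$. The same bound holds for $\rho_u$. Applying (5.2) again gives $\mathbb E\{(|Y|-t)_+\mid u\}\le Ct^{1-m}$, which suffices. This yields the other test. ∎

**Proof of part (ii).** Choose $\nu\in(m,2)$. Take $\nu<4/3$ in the first case, and $1-1/\nu<a$ in the second.

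Let $F_0$ have a smooth, positive, symmetric density $f\le1$, with $f(t)=c_0|t|^{-1-\nu}$ for $|t|\ge1$. Take $c_0$ small enough that $\int_{|t|\ge1}|t|^mf\le1/2$. Write $\pi(t)=\mathbb E(Y-t)_+$, which is proportional to $t^{1-\nu}$ for $t\ge1$.

Put $\varepsilon=\varepsilon_n$, and define $T$ by $\varepsilon T^{\nu-1}=\omega$ for a small constant $\omega$. Let $\chi$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Define $F_1$ by the density $f(t)+\varepsilon T^{-2}\chi''(t/T)$. For small $\omega$, both laws belong to $\mathcal F(m,M)$. Moreover $\mu_1=\varepsilon$, and $\Phi_1=\Phi_0+\varepsilon$ on $(-\infty,T]$.

Write $t=e_0(\tau)$ and $e_1(\tau)=t+\Delta(t)$. As long as $t+\Delta\le T$, the expectile equation reads
$$(t+\Delta-\varepsilon)\Phi_0(t)=t\{\Phi_0(t+\Delta)+\varepsilon\}.$$
For $2\le|t|\le T/2$, put $\Delta=t\xi$. The equation becomes
$$1+\xi-(1+\xi)^{1-\nu}=\frac{\varepsilon}{t}+\frac{\varepsilon\,\mathbb I(t>0)}{\pi(t)} .$$
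The right side is $O(\omega)$, and the left side has a smooth inverse near zero. This small solution satisfies $t+\Delta\le T$, so it is the unique expectile.

For $|t|\le2$ the implicit function theorem applies, because $\Phi_0(t)-t\Phi_0'(t)>0$. With $\langle t\rangle=1+|t|$, we conclude that
$$|\Delta^{(j)}(t)|\le C\varepsilon\langle t\rangle^{\nu-j},\qquad j=0,1,2,\quad |t|\le T/2.\tag{5.11}$$

Put $y=t+u\Delta(t)=e_u(\tau)$. Since $\rho_u$ is affine in $u$,
$$\Phi_u(y)=(1-u)\Phi_0(t)+u\Phi_0(t+\Delta)+u\varepsilon=\Phi_0(y)+u\varepsilon+\Delta^2\int_0^1K_u(s)f(t+s\Delta)\,ds,$$
where $K_u(s)=2\min\{s(1-u),u(1-s)\}$.

By (5.11), $dy/dt\in[1/2,2]$ and $|d^2y/dt^2|\le C/\langle t\rangle$. Differentiating the last display once and twice gives, for $|y|\le T/4$,
$$|F_u(y)-F_0(y)|\le C\varepsilon^2\langle y\rangle^{\nu-2},\qquad |f_u(y)-f(y)|\le C\varepsilon^2\langle y\rangle^{2\nu-2}f(y).$$
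The first bound shows that $F_u$ has mass $O(T^{-\nu})$ outside this interval. Uniformly in $u$, the squared Hellinger distance between $F_u$ and $F_0$ is therefore at most
$$C\varepsilon^4\int_{|y|\le T}\langle y\rangle^{3\nu-5}dy+CT^{-\nu}\le C\{\varepsilon^4+\varepsilon^{\nu/(\nu-1)}\}.$$
Here we used $\nu\ne4/3$. In both cases of the theorem, the right side is $o(1/n)$. The sample laws under $(F_0,F_0)$ and $(F_0,F_1)$ thus have total variation distance tending to zero. ∎
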